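# Completion Time in the Gaussian Multi-Access Channel with Unknown Arrivals: The Cost of Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users arrive at a Gaussian multi-access channel over time, each with one large file whose size and received power are announced on arrival. There is no output feedback or cooperation. The total delay of a causal scheme is compared with the minimum over all codes designed with knowledge of every future arrival. For equal powers, the shorter-tasks-faster policy is within a factor $e$ of this minimum under a per symbol power constraint, and within $e+1$ under a block power constraint. This holds for every arrival pattern, all file sizes and every signal-to-noise ratio. For powers in a known range with ratio $\kappa$, let $\mathcal L=\ln\kappa/\ln\ln\kappa$. A successive decoding policy is within $O(q\mathcal L)$ of the minimum if the powers take at most $q$ values, and within $O(\mathcal L^2)$ in general. Conversely, two suitably chosen powers force every causal code to lose a factor $\Omega(\mathcal L)$. The worst-case cost of causality is therefore $\Theta(\mathcal L)$ for each fixed $q\ge2$.

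## I. Introduction

A capacity region tells which loads a channel can carry, but not how long a bursty user has to wait. This is one of the main gaps between information theory and networking described in [1]. For the Gaussian multi-access channel (GMAC), Telatar and Gallager [2] brought queueing into the analysis, and Raj, Telatar and Tse [3] recast file transmission as a scheduling problem. The latter showed that *shorter-tasks-faster* (STF) minimizes total delay when powers are equal and all files are present at the start. Liu and Erkip [4] defined completion time through arbitrary codes, and minimized the weighted sum for two users with unequal powers and a common start.

Arrivals add a new difficulty. Suppose a weak user alone can send at rate $L$, a strong user alone at rate $2L$, and the two together at rates $(L,L)$. One long weak file and many short strong files are waiting. Sending the strong files at rate $2L$ shortens the queue quickly, but afterwards the channel runs at half its sum capacity. Operating at $(L,L)$ wastes nothing, but keeps many users waiting. The better choice depends on who arrives next, and the cost of wrong choices accumulates.

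We bound this cost for arbitrary arrivals and any number of users. For equal powers it is at most $e$, or $e+1$ against codes with a block power constraint (Theorem 1). For unequal powers in a known range it is bounded in terms of the near-far ratio $\kappa$ alone (Theorem 2), and some growth in $\kappa$ is unavoidable (Theorem 3). The two bounds have the same order for any fixed number $q\ge2$ of power levels. The upper bounds do not depend on the load, the number of users or the file sizes. The reason is that every waiting user brings its own power, so a policy that falls behind gains sum rate.

Compared with [3], [4], we allow arbitrary arrival times. Compared with the queueing results surveyed in [5], we need no statistical model. The competitive analysis of a two-user GMAC in [6] concerns arrivals of energy rather than files.

In scheduling terms, our objective is total flow time under polymatroid constraints. Already for identical machines no online rule has a bounded ratio [7], and the guarantees for related machines grow with the spread of the job sizes [8]. The general results [9]–[11] obtain bounded ratios by giving the online rule extra speed. In particular, [11] gives ratio $O(\epsilon^{-2})$ at speed $1+\epsilon$ for every polymatroid. Extra speed is a large concession in a GMAC, where the number of active users needed to carry a load is exponential in that load. Here the causal scheme has no extra speed, bandwidth or power.

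Several earlier ideas are used. Comparing unfinished work after removing the largest jobs is a classical way to prove Schrage's optimality theorem for shortest-remaining-processing-time [12]. Theorem 1 was suggested by the speed scaling rule of Bansal, Chan and Pruhs [13], which ties power to queue length. Our policy for unequal powers combines STF with priority for longer queues [5]. It resembles the balanced rule of Bansal and Dhamdhere [14], whose work also suggested truncating file sizes in the analysis. Forcing a choice and then punishing it with a stream of short jobs follows [7], [15].

Section II gives the model. Section III treats equal powers, Section IV treats unequal powers, and Section V concludes.

*Notation:* We write $\gamma(x)=\ln(1+x)$ and $[x]^+=\max\{x,0\}$. Information is measured in half-nats, so $\gamma(P)$ is the capacity of a real Gaussian channel. For a vector $x$ and a set $S$, let $x(S)=\sum_{i\in S}x_i$.

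## II. Problem Formulation and Preliminaries

### A. Codes and Delay

A *traffic* is a finite list of $K$ users. User $i$ has arrival time $a_i\ge0$, file size $\tau_i>0$ and received power limit $P_i>0$. The channel is
$$Y=\sum_iX_i+Z,$$
where the noise $Z\sim\mathcal N(0,1)$ is independent across uses. As in [4], files are large: one time unit consists of $m$ channel uses, and $m\to\infty$.

**Definition 1.** A *code* with completion times $(d_i)$ consists of the following for each $m$.

1. Independent uniform messages $M_i$ of $m(\tau_i+o(1))$ half-nats, and common randomness $\Omega$ independent of the messages and noise.
2. Deterministic integers $m_i$ with $m_i/m\to d_i$.
3. Encoders whose outputs $X_{i,j}$ depend only on $(M_i,\Omega)$ and vanish unless $ma_i<j\le m_i$.
4. Decoders that recover $M_i$ from $(Y^{m_i},\Omega)$ with error probability tending to zero.

The *per symbol* constraint is $\mathbb EX_{i,j}^2\le P_i$. The *block* constraint requires this only on average over $ma_i<j\le m_i$.

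The total delay is $D=\sum_i(d_i-a_i)$. Let $D^*_{\rm sym}$ and $D^*$ be its infima over all codes for the given traffic, under the per symbol and block constraints respectively. Then $D^*\le D^*_{\rm sym}$.

**Definition 2.** A *scheme* assigns a code to each traffic, using the same $\Omega$. It is *causal* if, whenever two traffics have the same arrivals before time $t$, those users have the same message sets and the same encoders during the first $\lfloor mt\rfloor$ channel uses.

Thus $(a_i,\tau_i,P_i)$ becomes known to all nodes at time $a_i$. The schemes we construct also decode and stop causally.

### B. Schedules

**Definition 3.** A *schedule* with completion times $(d_i)$ consists of nonnegative step functions $r_i(t)$ and $p_i(t)$, vanishing outside $[a_i,d_i]$, such that $\int r_i=\tau_i$ and
$$r(S)\le\gamma(p(S))\quad\text{for all sets }S\text{ and all times.}\tag{1}$$

The next two lemmas use standard arguments and are proved in Appendix A.

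**Lemma 1.** *For every code under the block constraint there is a schedule with the same completion times and $\int p_i\le P_i(d_i-a_i)$. Under the per symbol constraint one can take $p_i\le P_i$.*

**Lemma 2.** *Every schedule with $p_i\le P_i$ and successive decoding rates is realized by a code under the per symbol constraint. If a rule produces such schedules using only past and present arrivals, the codes form a causal scheme.*

### C. Index Policies

**Definition 4.** An *index policy* divides the users into classes. Class $\ell$ has an integer offset $b_\ell\ge0$ and a nominal power $\pi_\ell>0$ that is at most the limit of each of its members. All its active members transmit at power $\pi_\ell$. The member with the $j$th largest remaining file has index $b_\ell+j$. The receiver decodes successively in increasing order of index, with ties between classes broken in a fixed order.

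Within a class, a smaller file is decoded later and gets a higher rate. The order of the files in each class is therefore preserved, and rates change only at arrivals and completions. Lemma 2 then gives a causal scheme. STF is the policy with one class and offset zero.

At a given time, let $n_\ell$ be the number of active users of class $\ell$, and let $n=\sum_\ell n_\ell$. The delay of the policy is $\int n\,dt$. For an integer $y$, let $A(y)$ and $Q(y)$ be the total remaining data and the total power of the users with index greater than $y$. Put $g(y)=\gamma(Q(y))$. These users are decoded last, so between arrivals
$$\frac{d}{dt}A(y)=-g(y).\tag{2}$$

Let $v_\ell(y)$ be the remaining size of the class-$\ell$ file with index $y$. Set $v_\ell(y)=\infty$ for $y\le b_\ell$ and $v_\ell(y)=0$ for $y>b_\ell+n_\ell$. Then $v_\ell$ is nonincreasing in $y$. When a class-$\ell$ file of size $\tau$ arrives, inserting it into the sorted list gives
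$$A^{\rm new}(y)=A(y)+\min\{\tau,v_\ell(y)\},\qquad v^{\rm new}_\ell(y)\ge v_\ell(y).\tag{3}$$
Simultaneous arrivals are inserted one at a time.

We compare the policy with a *reference schedule*, obtained by Lemma 1 from an arbitrary code of delay $D$. For a user who has arrived, $\rho_i$ denotes its remaining data in the reference schedule. Call the user *unfinished* if $\rho_i>0$. If $N$ is the number of unfinished users, then $\int N\,dt\le D$. Complements of sets are taken among the users who have arrived.

## III. Completion Time with Equal Powers

**Theorem 1.** *If all users have the same power limit $P>0$, then for every traffic*
$$D_{\rm STF}\le e\,D^*_{\rm sym}\qquad\text{and}\qquad D_{\rm STF}\le(e+1)D^*.$$

Put $f(x)=\gamma(Px)$. The constant comes from the following inequality, proved in Appendix B.

**Lemma 3.** *For every integer $s\ge0$ and real $z\ge0$,*
$$\sum_{x=1}^s[f(z)-f(x)]+\frac{f(z)-f(s)}{P}\le ez-s.$$

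*Proof of Theorem 1.* A *plan* is a chain $J_0\subseteq J_1\subseteq\dots\subseteq J_K$ of sets of users who have arrived. Define
$$\Phi=\max_{\text{plans}}\ \sum_{k=0}^K\big[A(k+|J_k|)-\rho(J_k^c)\big].\tag{4}$$

*Step 1: Arrivals do not increase $\Phi$.* Take a plan just after an arrival and delete the new user from all its sets. This gives a plan just before the arrival, and we compare the terms. If the user was not in $J_k$, the arrival adds $\tau$ to $\rho(J_k^c)$ and, by (3), at most $\tau$ to the $A$ term. If it was in $J_k$, then $y=k+|J_k|\ge1$, and (3) gives $A^{\rm new}(y)\le A(y-1)$. In both cases the earlier term is at least as large.

Away from arrivals $\Phi$ is continuous and piecewise linear. It is zero initially and after both systems finish. Hence
$$\int\Phi'\,dt\ge0.\tag{5}$$

*Step 2: The derivative.* At all but finitely many times, $\Phi'$ equals the derivative of the value of any maximizing plan. Fix such a time and plan. Deleting finished users cannot lower its value, so assume $|J_k|\le N$.

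The numbers $y_k=k+|J_k|$ are strictly increasing. Let $k_0$ be the number of them that are smaller than $n$. Then $n-N\le k_0\le n$. For $k\ge k_0$ we have $A(y_k)=0$, so we may enlarge $J_k$ to the set of all unfinished users. These terms then have derivative zero. By (2),
$$\Phi'=\sum_{k<k_0}\big[r(J_k^c)-f(x_k)\big],\qquad x_k=n-y_k,\tag{6}$$
where the $x_k$ are distinct elements of $\{1,\dots,n\}$.

*Step 3: Per symbol constraint.* By (1), $r(J_k^c)\le f(N-|J_k|)$. For $k<n-N$, concavity gives
$$f(N-|J_k|)-f(n-k-|J_k|)\le f(N)-f(n-k).$$
For the remaining $k<k_0$, the $x_k$ are distinct and at most $\min\{n,N\}$, and each term is at most $f(N)-f(x_k)$. Since $f(N)-f(x)\ge0$ for $x\le N$, the two ranges together give
$$\Phi'\le\sum_{x=1}^n[f(N)-f(x)].$$

Both systems deliver all the data, so $\int f(n)\,dt=\sum_i\tau_i\le\int f(N)\,dt$. Combining this with (5) and Lemma 3,
$$0\le\int\Big[\Phi'+\frac{f(N)-f(n)}P\Big]dt\le\int(eN-n)\,dt\le eD-D_{\rm STF}.$$

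*Step 4: Block constraint.* Let $E=\sum_ip_i/P$. The total reference rate is at most $f(E)$, so $\int f(n)\,dt\le\int f(E)\,dt$. By (6) and the distinctness of the $x_k$,
$$\Phi'\le\sum_{x=1}^{k_0}[f(E)-f(x)].$$
Since $f(n)\ge f(k_0)$, Lemma 3 gives
$$\Phi'+\frac{f(E)-f(n)}P\le eE-k_0\le eE+N-n.$$
Integration yields
$$D_{\rm STF}\le\int N\,dt+e\int E\,dt.\tag{7}$$
Both integrals are at most $D$. Taking infima over codes proves the theorem. ∎

Inequality (7) also relates the minimum delay to a single queue, and limits its sensitivity to power.

**Corollary 1.** *Fix the arrivals and file sizes, and let $D^*(P)$ be the minimum delay when all limits equal $P$. Suppose instead that one preemptive server handles the files at a freely chosen piecewise constant total rate $R(t)$. Let $F$ be the infimum of its total delay plus $P^{-1}\int(e^{R(t)}-1)\,dt$. Then*
$$F/2\le D^*(P)\le eF.$$
*Moreover, $D^*(P)\le(1+e\omega)D^*(\omega P)$ for every $\omega\ge1$.*

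*Proof.* Lemma 1 gives $F\le2D^*(P)$. Step 4 uses only the bound $f(E)$ on the total reference rate. It therefore applies to the single server with $E=(e^R-1)/P$, which gives $D^*(P)\le eF$. It also applies to a reference with limits $\omega P$, for which $\int E\,dt\le\omega D$. ∎

## IV. Completion Time with Unequal Powers

### A. An Achievable Ratio

Lowering every power to the smallest limit and applying (7) gives the ratio $1+e\kappa$. To do better, a policy must keep strong users in the system while weak users are backlogged. An index policy does so, because a class loses priority as its queue gets short. The offsets protect users whose signals are near or below the noise level.

**Theorem 2.** *Suppose the traffic uses $q$ classes, the members of class $\ell$ have limits in $[\pi_\ell,\omega\pi_\ell]$, and $\max_\ell\pi_\ell\le\kappa\min_\ell\pi_\ell$. For any $c\ge5$, the index policy with offsets $b_\ell=\lfloor c/\pi_\ell\rfloor$ has delay at most*
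$$\frac{4q}{\lambda}\,(7\Lambda+4c\omega)\,D^*,\qquad\text{where }\ \lambda=\ln\frac{1+c}2,\quad\Lambda=\ln(22qc\kappa).$$

Potential (4) is not sufficient here. It may count a strong reference user at levels where the policy has only weak users. We allow such a user to be exchanged for one of the policy's own files of the same class.

Let $k$ range over $0,\dots,K+\max_\ell b_\ell$. A *plan* now consists of a chain $(J_k)$ and arbitrary sets $(U_k)$ of users who have arrived. A class-$\ell$ user is *allowed* in $J_k$ only if $b_\ell\le k$. Let $u_{k\ell}$ be the number of class-$\ell$ users in $U_k$, and define
$$\phi_k=A(k+|J_k|)-\sum_\ell\sum_{j=0}^{u_{k\ell}-1}v_\ell(k-j)-\rho\big((J_k\cup U_k)^c\big),\qquad\Phi=\max_{\text{plans}}\sum_k\phi_k.\tag{8}$$
Plans with an infinite summand are excluded. Whether a given plan is excluded does not depend on time.

**Lemma 4.** *The potential (8) satisfies $\int\Phi'\,dt\ge0$.*

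*Proof.* As before, it suffices to delete a newly arrived user from a plan and compare each term with its value before the arrival. Let the user have class $\ell$ and size $\tau$, and let $y=k+|J_k|$ before the deletion. By (3), the summands $v$ that remain were no larger before the arrival.

- If the user is in $J_k$, then $y>b_\ell$, so $A^{\rm new}(y)\le A(y)+v_\ell(y)\le A(y-1)$.
- If it is in $U_k\setminus J_k$, the deletion removes the summand $v_\ell^{\rm new}(k-u_{k\ell}+1)$. This is at least $v_\ell(y)$, which covers the increase of $A(y)$.
- If it is in neither set, its reference size $\tau$ covers the increase of $A(y)$.

Thus $\Phi$ has no upward jumps. It starts and ends at zero. ∎

Let $E_\ell$ be the total reference power of class $\ell$ divided by $\pi_\ell$, and let $E=\sum_\ell E_\ell$.

**Lemma 5.** *At all but finitely many times,*
$$\Phi'\le7\Lambda N+4cE-\frac{\lambda n}{4q}.$$

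*Proof.* Put $h_\ell=b_\ell+n_\ell$. Let $h$ be the largest index in use, with $h=0$ if $n=0$. Define
$$V(y)=\sum_{\ell:\,h_\ell>y}\pi_\ell E_\ell.$$

*Step 1: Choice of a maximizing plan.* Delete finished users from all sets, so that $|J_k|,|U_k|\le N$. Put $y_k=k+|J_k|$, and let $k_0$ be the number of $k$ with $y_k<h$. Then $h-N\le k_0\le h$.

For $k\ge k_0$, let $J_k$ consist of all allowed unfinished users and let $U_k$ be empty. A user who is not allowed in $J_k$ cannot be in $U_k$ either, since $v_\ell(k)=\infty$. So this change does not lower the value. By (1) and $\gamma(x)\le x$, these terms have total derivative at most
$$\sum_{k\ge0}\ \sum_{\ell:\,b_\ell>k}\pi_\ell E_\ell\le cE.$$

For $k<k_0$, add to $U_k$ all unfinished users of the classes with $h_\ell\le k-N$. Their summands $v_\ell(k-j)$ vanish because $j\le N-1$, so again the value does not fall.

The $\rho$ term of $\phi_k$ now decreases at rate at most $\gamma(V(k-N))$. The nonzero summands $v$ belong to distinct files with indices in $(k-N,k]$. Their total rate is at most $g(k-N)-g(k)$. Using (2) and $g(k)\ge g(y_k)$, we obtain
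$$\Phi'\le cE+S_1+2S_2,\tag{9}$$
where
$$S_1=\sum_{y=-N}^{k_0-N-1}\big[\gamma(V(y))-g(y)\big],\qquad S_2=\sum_{k<k_0}\big[g(k-N)-g(y_k)\big].$$
If $n=0$, both sums are empty and the lemma holds. Assume $n\ge1$.

*Step 2: Power near the top index.* Let class $\ell$ contain a user with index $h$, and let $1\le i\le h$. If $i\le n_\ell$, then $Q(h-i)\ge i\pi_\ell$. Otherwise $Q(h-i)\ge n_\ell\pi_\ell$, while $i\pi_\ell\le h\pi_\ell\le c+n_\ell\pi_\ell$. In both cases $1+Q(h-i)\ge\max\{1,i\pi_\ell/c\}$. With $\pi_{\max}$ the largest nominal power, it follows that
$$\gamma(z\pi_{\max})-g(h-i)\le\ln(1+c\kappa z/i)\qquad(z\ge0).\tag{10}$$

*Step 3: The sum $S_2$.* The function $\delta(y)=g(0)-g(y)$ is nonnegative and vanishes for $y\le0$. The $y_k$ with $k<k_0$ are distinct and less than $h$, and $k_0-N\ge h-2N$. Hence
$$S_2\le\sum_{y<h}\delta(y)-\sum_{y<k_0-N}\delta(y)\le\sum_{i=1}^{2N}\delta(h-i)\le\sum_{i=1}^{2N}\ln\Big(1+\frac{c\kappa n}i\Big).$$
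The last step uses (10) with $z=n$. For $1\le i\le2N$,
$$1+\frac{c\kappa n}{i}\le\frac{2N}i\cdot8qc\kappa\Big(1+\frac n{16qN}\Big).$$
Since $\sum_{i\le2N}\ln(2N/i)\le2N$ and $8e<22$,
$$S_2\le2\Lambda N+\frac n{8q}.\tag{11}$$

*Step 4: The sum $S_1$.* At most $\min\{N,h\}$ terms have $y<0$. For these $g(y)=g(0)$. By (10) with $i=h$ and $z=E$, each is at most $\ln(c\kappa)+E/h$. Their sum is at most $\Lambda N+E$.

For $y\ge0$, put $\psi(x)=\gamma(x)-\gamma(x/c)$ and write the term as
$$\big[\gamma(V(y))-\gamma(Q(y)/c)\big]-\psi(Q(y)).\tag{12}$$
A class with $h_\ell>y$ contributes $Q_\ell(y)=\pi_\ell\min\{n_\ell,h_\ell-y\}$ to $Q(y)$, and the other classes contribute nothing. Raise the summands $Q_\ell(y)/c$ to $\max\{Q_\ell(y)/c,\pi_\ell E_\ell\}$ one at a time. By concavity of $\gamma$, the bracket in (12) is at most
$$\sum_{\ell:\,h_\ell>y}\big[\gamma(\pi_\ell E_\ell)-\gamma(Q_\ell(y)/c)\big]^+.$$

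For class $\ell$, the levels $0\le y<b_\ell$ contribute at most $b_\ell\pi_\ell E_\ell\le cE_\ell$. The levels $y=h_\ell-i$ with $1\le i\le n_\ell$ contribute at most
$$\sum_{i\ge1}\big[\ln(cE_\ell/i)\big]^+\le\int_0^{cE_\ell}\ln(cE_\ell/x)\,dx=cE_\ell.$$
So the brackets in (12) sum to at most $2cE$.

It remains to bound the $\psi$ terms from below. The function $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi(c)=\lambda$ and $\psi\le\ln c$. Choose a class with $n_\ell\ge n/q$. Then
$$\sum_{y=0}^{h-1}\psi(Q(y))\ge b_\ell\,\psi(n_\ell\pi_\ell)+\sum_{i=1}^{n_\ell}\psi(i\pi_\ell).$$
If $n_\ell\pi_\ell\le c$, the right side is at least $(b_\ell+1)\lambda n_\ell\pi_\ell/c\ge\lambda n_\ell$. Otherwise $\psi(i\pi_\ell)\ge\lambda i/n_\ell$, and it is at least $\lambda n_\ell/2$. The sum $S_1$ omits at most $2N$ of the levels $0,\dots,h-1$, each worth at most $\ln c\le\Lambda$. Altogether,
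$$S_1\le3\Lambda N+(2c+1)E-\frac{\lambda n}{2q}.\tag{13}$$

Substituting (11) and (13) into (9), and using $\lambda\ge\ln3>1$, proves the lemma. ∎

*Proof of Theorem 2.* Integrate Lemma 5 and apply Lemma 4. By Lemma 1, $\int N\,dt\le D$ and $\int E\,dt\le\omega D$. Take the infimum over codes. ∎

### B. A Converse for Causal Codes

A causal code need not commit to a rate allocation, since it may leave messages partly resolved and decode them jointly later. The converse therefore works directly with equivocations.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $\kappa$. Some distribution on finitely many traffics, with the two power limits $\kappa-2$ and $\kappa(\kappa-2)$, forces every causal scheme to satisfy*
$$\mathbb E\,D\ \ge\ c_0\,\frac{\ln\kappa}{\ln\ln\kappa}\,\max D^*_{\rm sym},$$
*where the maximum is over these traffics. The scheme may know the distribution and may use the block constraint.*

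*Proof.* Let $L=\ln(\kappa-1)$. The weak and strong limits $P_w=\kappa-2$ and $P_s=\kappa(\kappa-2)$ satisfy $\gamma(P_w)=L$ and $\gamma(P_s)=2L$. Let $T$ be the largest integer with
$$(T+2)z\le L/16,\qquad z=\ln(2T^5).\tag{14}$$
Then $T=\Theta(L/\ln L)$.

*Step 1: The traffic.* Weak files have size $L$ and strong files have size $L/T$. There are $T^2$ consecutive rounds. Each begins, at local time 0, with the arrival of one weak file and $2T$ strong files. An independent fair coin decides how it continues.

- A *short* round has length 2. One more weak file arrives at local time 1.
- A *long* round has length $T+2$. Strong files arrive at the times $1+j/(2T)$ for $0\le j<2T^2$, and at the times $T+1+j/T$ for $0\le j<T$.

In either case the data brought by a round equals $2L$ times its length.

*Step 2: Delay with foresight.* A weak user at power $P_w$ and a strong user at power $P_s-P_w$ achieve $(L,L)$ by successive decoding. In a short round, use these rates throughout, sending the files of each type in order of arrival. In a long round, send strong files at rate $2L$ until local time $T+1$, and then use $(L,L)$.

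Every file finishes within its round. A short round costs at most $4T+2$. In a long round the initial strong files cost at most $2T$, the later strong files cost $T+1$, and the weak file costs $T+2$. Hence every outcome has
$$D^*_{\rm sym}\le7T^3.\tag{15}$$

*Step 3: The backlog of a code.* Fix a causal scheme. List the strong users before the weak ones, each type in order of arrival. Call the multiples of $1/(2T)$ *grid times*. All arrivals occur at grid times. Pass to a subsequence of $m$ on which
$$\sigma_i(t)=\lim\frac2mH\big(M_i\mid M_1,\dots,M_{i-1},Y^{\lfloor mt\rfloor},\Omega\big)$$
exists for all outcomes, users and grid times.

Regard $\tau_i-\sigma_i(t)$ as the data *delivered* for user $i$. It is nondecreasing in $t$ and is zero for $t\le a_i$. Let $B(t)$ be the sum of $\sigma_i(t)$ over the users with $a_i<t$, and let $B_s(t)$ be the same sum over strong users only. By Fano's inequality, $\sigma_i(t)>0$ implies $d_i\ge t$. Therefore
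$$D\ge\frac1{2T}\sum_{\text{grid }t}\#\{i:a_i<t,\ \sigma_i(t)>0\}.\tag{16}$$

Call a round *holding* if $B_s\ge L/2$ at its local time 1. Messages of future users are independent of all earlier messages and outputs. By causality, whether a round is holding is thus determined by the coins of the earlier rounds.

Call a round *bad* if it is holding and long, or non-holding and short. Given the earlier coins, each round is bad with probability $1/2$. So with probability at least $1/2$ there are at least $T^2/2$ bad rounds. Fix such an outcome. We claim that
$$D\ge T^4/3072.\tag{17}$$

*Step 4: Limits on delivery.* We may assume $D\le T^4$. Let $M_s$ and $M_w$ collect the strong and weak messages. By the chain rule, the total and weak delivered data at time $t$ are the limits of
$$\tfrac2mI(M_s,M_w;Y^{\lfloor mt\rfloor}\mid\Omega)\qquad\text{and}\qquad\tfrac2mI(M_w;Y^{\lfloor mt\rfloor}\mid M_s,\Omega).$$

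By the block constraint, the average power in one grid step is asymptotically at most $2T^5P_s$ for all users together, and at most $2T^5P_w$ for the weak users. The inputs are independent given $\Omega$, so their conditional variances add. Bound each increment of mutual information by dropping the conditioning on past outputs from the output entropy and applying the Gaussian entropy bound. In every grid step, data is then delivered at total rate at most $2L+z$, and weak data at rate at most $L+z$.

*Step 5: The two cases.* Suppose at least $T^2/4$ rounds are holding and long. In such a round, strong data arrives at rate $2L$ between local times 1 and $T+1$. At all grid times in this interval,
$$B_s\ge L/2-zT\ge L/4.$$
Each strong user contributes at most $L/T$ to $B_s$, so at least $T/4$ users are counted in (16). Each such round contributes at least $T^2/4$, and $D\ge T^4/16$.

Otherwise at least $T^2/4$ rounds are non-holding and short. In the second time unit of such a round, at most $L/2$ strong data and $L+z$ weak data are delivered. This is $L/2$ below the general bound $2L+z$. At the end of the last round, (14) gives
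$$B\ge\frac{T^2}4\cdot\frac L2-T^2(T+2)z\ge\frac{LT^2}{16}.$$
The backlog then falls at rate at most $3L$, so $B\ge LT^2/32$ for a further time $T^2/96$. No file is larger than $L$, so at least $T^2/32$ users are counted in (16) throughout that time. This proves (17).

Thus $\mathbb ED\ge T^4/6144$. Comparison with (15) completes the proof. ∎

### C. The Cost of Causality

Consider traffics whose power limits lie in a known interval $[P_{\min},\kappa P_{\min}]$ and take at most $q$ distinct values. Define
$$\mathcal R_q(\kappa)=\sup_{P_{\min}>0}\ \inf_{\text{causal schemes}}\ \sup_{\text{traffics}}\ \frac{D}{\text{minimum delay}},$$
using either power constraint for both the scheme and the minimum.

**Corollary 2.** *Let $\mathcal L=\ln\kappa/\ln\ln\kappa$. There are absolute constants $c_0,c_1>0$ such that, for all sufficiently large $\kappa$ and all $2\le q\le\infty$,*
$$c_0\,\mathcal L\le\mathcal R_q(\kappa)\le c_1\min\{q,\mathcal L\}\,\mathcal L.$$
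*In particular, $\mathcal R_q(\kappa)=\Theta(\mathcal L)$ for each fixed finite $q\ge2$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, take $c=\omega=(\ln\kappa)^{1/3}$. Use the classes $[\omega^jP_{\min},\omega^{j+1}P_{\min})$, with the left endpoints as nominal powers. A traffic uses at most $\min\{q,1+3\mathcal L\}$ of them. In Theorem 2 we then have $\lambda=\Theta(\ln\ln\kappa)$ and $7\Lambda+4c\omega=O(\ln\kappa)$. ∎

## V. Conclusions and Discussions

### A. Summary

For large files on a GMAC with equal powers, knowledge of the future, arbitrary coding and power allocation over time together improve on STF by at most a factor $e+1$. For unequal powers in a known range, the loss of a simple successive decoding policy is bounded in terms of the near-far ratio alone. For a fixed number of power levels, no causal code improves on its worst-case order. The upper bounds hold for each traffic separately, so they also hold in expectation under any distribution of finite traffics.

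### B. Remaining Questions

The constants $e$ and $e+1$ are not claimed to be sharp. When the number of power levels is unrestricted, Corollary 2 leaves a gap between $\mathcal L$ and $\mathcal L^2$. The extra factor enters in Step 4 of Lemma 5, where the gain is collected from the most populous class only. Output feedback and cooperation can make the inputs dependent, so Lemma 1 does not cover them.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Cut the channel uses at the points $ma_i$ and $m_i$. Pass to a subsequence on which these points have a fixed order. The total energy is $O(m)$, so pieces of length $o(m)$ carry $o(m)$ information and can be ignored. Let the other pieces have limiting normalized lengths $t_j>0$. On a further subsequence, the average power of user $i$ in piece $j$ converges to some $p_{ij}$. These limits obey the relevant power constraint.

Give the receiver $\Omega$ and the messages outside a set $S$. Fano's inequality, conditional independence of the inputs and concavity of $\gamma$ yield
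$$\tau(S)\le\sum_jt_j\,\gamma\Big(\sum_{i\in S}p_{ij}\Big).$$
Each summand is a nondecreasing submodular function of $S$ that vanishes on the empty set; see [16].

For such a function $G$, let $\mathcal P(G)=\{x\ge0:x(S)\le G(S)\text{ for all }S\}$. The polymatroid sum theorem [17, Ch. 44] states that $\mathcal P(\sum_jG_j)=\sum_j\mathcal P(G_j)$. Hence $\tau_i=\sum_jt_jr_{ij}$, where the rates in piece $j$ satisfy (1). Outside the window of user $i$ we have $p_{ij}=0$, and therefore $r_{ij}=0$. ∎

*Proof of Lemma 2.* Integer rounding is negligible and is omitted. Give user $i$ a message of $m\tau_i-m^{0.8}$ half-nats. Divide time into frames of $m^{0.9}$ uses. In each frame, carry out the part of the schedule belonging to the preceding frame. For a causal rule, this part is already known.

For a fixed traffic, this produces $O(m^{0.1})$ segments with constant rates and powers. In a segment of $\nu$ uses, user $i$ sends its next $[\nu r_i-m^{0.6}]^+$ half-nats, padding if necessary. It uses a fresh Gaussian codebook of variance $p_i$ drawn from $\Omega$.

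At each successive decoding step, the information density has variance $O(\nu)$. The threshold decoding bound and Chebyshev's inequality give error probability $O(m^{-0.3})$ per step, and so $O(m^{-0.2})$ overall. The total rate back-off costs $O(m^{0.7})$ half-nats, which is less than $m^{0.8}$ for large $m$. Every message is therefore delivered, with a lag of $o(m)$ uses. ∎

## Appendix B: Proof of Lemma 3

Put $u=1+Ps$ and $v=1+Pz$. Since $f$ is increasing,
$$\sum_{x=1}^sf(x)\ge\int_0^sf(x)\,dx=\frac{u\ln u-u+1}P.$$
It therefore suffices to prove, for $u,v\ge1$, that
$$u\ln v-e(v-1)\le(u+1)\ln u-2(u-1).$$

If $u\le e$, the left side is nonpositive. The right side is nonnegative because $\ln u\ge2(u-1)/(u+1)$ for $u\ge1$.

If $u>e$, the left side is largest at $v=u/e$, where it equals $u\ln u-2u+e$. The right side exceeds this by $\ln u+2-e>0$. ∎

## References

[1] A. Ephremides and B. Hajek, "Information theory and communication networks: An unconsummated union," *IEEE Trans. Inf. Theory*, 1998.

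[2] İ. E. Telatar and R. G. Gallager, "Combining queueing theory with information theory for multiaccess," *IEEE J. Sel. Areas Commun.*, 1995.

[3] S. Raj, E. Telatar and D. Tse, "Job scheduling and multiple access," in *Advances in Network Information Theory*, DIMACS Series, vol. 66, AMS, 2004.

[4] Y. Liu and E. Erkip, "Completion time in two-user channels: An information-theoretic perspective," arXiv:1508.00168.

[5] E. M. Yeh, "Fundamental performance limits in cross-layer wireless optimization: Throughput, delay, and energy," *Found. Trends Commun. Inf. Theory*, 2012.

[6] R. Vaze, "Competitive ratio analysis of online algorithms to minimize data transmission time in energy harvesting communication system," arXiv:1112.5557.

[7] S. Leonardi and D. Raz, "Approximating total flow time on parallel machines," *J. Comput. Syst. Sci.*, 2007.

[8] N. Garg and A. Kumar, "Better algorithms for minimizing average flow-time on related machines," *Proc. ICALP*, 2006.

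[9] S. Im, J. Kulkarni and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, 2018.

[10] Q. Chen, S. Im and A. Petety, "Online scheduling via gradient descent for weighted flow time minimization," arXiv:2409.03020.

[11] S. Jäger, A. Lindermayr and B. Zondervan, "Nonclairvoyant polytope scheduling via monotone prices," arXiv:2612.44681.

[12] L. Schrage, "A proof of the optimality of the shortest remaining processing time discipline," *Oper. Res.*, 1968.

[13] N. Bansal, H.-L. Chan and K. Pruhs, "Speed scaling with an arbitrary power function," *ACM Trans. Algorithms*, 2013.

[14] N. Bansal and K. Dhamdhere, "Minimizing weighted flow time," *ACM Trans. Algorithms*, 2007.

[15] N. Garg and A. Kumar, "Minimizing average flow-time: Upper and lower bounds," *Proc. FOCS*, 2007.

[16] D. Tse and S. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, 1998.

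[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
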